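# The Price of Normalization in Non-Parametric Embedding Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric fine-tuning improves $k$-NN retrieval by editing stored data embeddings while query embeddings stay fixed. The NUDGE method of Zeighami et al. (2024) comes in two variants: NUDGE-M lets the norms of the embeddings change, and NUDGE-N keeps them at one. We ask how much accuracy the unit-norm constraint can cost when the unit vectors are chosen optimally. With $n>d$ records in dimension $d$, normalized embeddings always retain a $d/n$ fraction of the optimal accuracy, and this is nearly all that can be guaranteed. Whenever $d/\log n\to\infty$, *there are workloads that NUDGE-M answers perfectly and on which every normalized embedding has accuracy at most $d/n^{1-o(1)}$.* Even with a linear query adaptor, the accuracy is at most $d^2/n^{1-o(1)}$. We then show that the cost disappears once score margins are well above $1/d$. A randomized $O(nd)$-time procedure, which never sees the queries, normalizes any embedding and loses a query of margin $\mu$ with probability at most $e^{-\mu(d-2)/8}$. The exponent is optimal up to a constant factor.

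## 1 Introduction

A dense retrieval system stores one vector per data record and returns the records whose vectors have the largest inner product with the query's. Zeighami et al. (2024) fine-tune such a system by treating the stored vectors as free parameters. Their NUDGE-M moves each vector a bounded distance toward the training queries it should answer. Their NUDGE-N also requires the result to have unit norm. In their experiments NUDGE-N is better on average, while NUDGE-M wins on Fever, which they attribute to its skewed labels.

These experiments compare two update rules, and leave open what the constraint itself costs. There are reasons to expect a small cost. Normalization removes one of $d$ degrees of freedom per record. It also costs nothing if a single coordinate is appended to every record and query (Bachrach et al., 2014). In non-parametric fine-tuning, however, the queries and the dimension are given. *How much of the accuracy of unnormalized embeddings can the best normalized embeddings then recover?*

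We determine the worst-case answer up to a factor $n^{o(1)}$ when $d$ is much larger than $\log n$. Normalized embeddings can be forced to give up on all but about $d$ records' worth of queries, even when all records are queried equally often. We also determine how the loss depends on the margin. It decays exponentially in $\mu d$, whereas the usual random-direction argument gives only $\mu^2d$. Table 1 summarizes the results.

| Workload | Normalized embeddings can always | In the worst case they |
|---|---|---|
| $n\le d+1$ | keep all of the accuracy | keep all of the accuracy |
| $\log n\ll d<n$ | keep a $d/n$ fraction | keep at most $d/n^{1-o(1)}$ |
| Margin $\mu$ | lose at most $e^{-\mu(d-2)/8}$ | lose at least $e^{-O(1+\mu d)}$ |

*Table 1: Normalized embeddings compared with unnormalized embeddings of the same dimension.*

**Contributions and Overview.**

- We define the price of normalization and show that it is at most $n/d$ (Sec. 3.1).
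- We prove a lower bound of $n^{1-o(1)}/d$. It is witnessed by the closed-form NUDGE-M update, and extends to Recall@$k$ and to linear adaptors (Sec. 3.2).
- We give a linear-time normalization procedure whose loss at margin $\mu$ is $e^{-\Omega(\mu d)}$, and a matching lower bound (Sec. 3.3).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_p$ for the basis vector of coordinate $p$. An *embedding* of $n\ge2$ records is a matrix $X\in\mathbb R^{n\times d}$ with rows $X_j$. It is *normalized* if $\|X_j\|=1$ for all $j$.

**Workloads and Accuracy.** A *workload* is a finite nonempty multiset of pairs $(q,y)$, where the query $q\in\mathbb R^d$ is a unit vector and $y\in[n]$ is its ground-truth answer. It is *balanced* if every record is the answer equally often. An embedding $X$ answers $(q,y)$ *correctly* if
$$q\cdot(X_y-X_j)>0\qquad\text{for all }j\ne y.$$
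It answers *with margin $\mu$* if all these differences are at least $\mu$. *Accuracy* is the fraction of queries answered correctly. *Recall@$k$* is the fraction for which at most $k-1$ records $j\ne y$ have $q\cdot X_j\ge q\cdot X_y$.

**NUDGE.** Let $D$ be the normalized pre-trained embedding, and let $G_j$ be the sum of the training queries with answer $j$. NUDGE-M returns the rows
$$D_j+\gamma\,G_j/\|G_j\|,\tag{1}$$
with $\gamma\ge0$ chosen to maximize validation accuracy. NUDGE-N returns a normalized embedding. So do the ablations NUDGE-M+N, which divides each row of Eq. 1 by its norm, and NUDGE-NU, which drops the bound on movement. We use no other property of these three methods.

**Adaptors.** A *linear adaptor* is a matrix $A\in\mathbb R^{d\times d}$ applied to the queries, so that record $j$ has score $(Aq)\cdot X_j$.

## 3 The Price of Normalization

Sec. 3.1 states the problem and gives an elementary upper bound. Sec. 3.2 shows that this bound is nearly tight. Sec. 3.3 treats workloads with a margin.

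### 3.1 Normalized Embedding Fine-Tuning Problem

For a given workload, let $\mathrm{OPT}$ be the best accuracy of any embedding. This is the optimum of the MaxA-EFT problem of Zeighami et al. (2024), as a fraction of the workload. Let $\mathrm{OPT}_{\mathrm N}$ be the best accuracy of any normalized embedding.

**Problem 1 (Price of Normalization).** *Determine $\Pi(n,d)$, the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\mathrm N}$ over workloads with $n$ records in dimension $d$.*

**Theorem 1.** *If $n\le d+1$, then $\Pi(n,d)=1$. Otherwise $\Pi(n,d)\le n/d$.*

The proof, in Appx. B.1, passes a sphere through $d+1$ of the rows and abandons the other records.

### 3.2 Normalization Can Cost Almost Everything

**Theorem 2.** *There are absolute constants $C$ and $K_0$ with the following property. Let $d\le n$ and $K=\log_2(d/\log_2 n)\ge K_0$, and set $\delta=C\sqrt{(\log_2K)/K}$. For every $\gamma\in(0,1)$ there are a normalized embedding $D$ and a balanced workload of $O(n^4d\log n)$ queries such that:*

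1. *Eq. 1, with $G$ computed from the workload, answers every query correctly.*
2. *For every $k$, every normalized embedding has Recall@$k$ at most $kd/n^{1-\delta}$.*
3. *For every $k$, every normalized embedding combined with any linear adaptor has Recall@$k$ at most $kd^2/n^{1-\delta}$.*

Theorems 1 and 2 together give
$$\Pi(n,d)=n^{1-o(1)}/d\qquad\text{whenever } d\le n\text{ and } d/\log n\to\infty .$$
For $d=n^{\Omega(1)}$, the two bounds differ by a factor $\exp(O(\sqrt{\log n\log\log n}))$.

If the workload is used for both training and validation, NUDGE-M reaches 100% accuracy, and an arbitrarily small step can suffice. Part 2 applies to NUDGE-N, NUDGE-M+N and NUDGE-NU. It also applies to any other method that stores unit vectors, whatever its running time and however far it moves them.

We outline the proof here and give it in Appx. B.2. The records are the leaves of a decision tree. Each internal node $v$ chooses among its children by slicing a very thin slab around a hyperplane $\nu_v^\perp$. Unnormalized embeddings can represent such a tree exactly. A normalized embedding has two ways to distinguish leaves whose paths split at $v$.

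**Aligned Pairs.** It can make the difference of their vectors almost parallel to $\nu_v$. Two such unit vectors either lie on opposite sides of $\nu_v^\perp$, or lie close to each other and to $\nu_v^\perp$. The hyperplanes are in general position, so no unit vector is close to $d$ of them. It follows that the leaves split into $dn^{o(1)}$ classes containing no aligned pair.

**Other Pairs.** It can also ignore the slicing at $v$ and use the coarse positions of the queries. We give the coordinates of the queries random signs and widely spread random magnitudes, so that one term decides each comparison. The leaves of a class then correspond to pairwise conflicting partial sign assignments. A counting argument shows that a class serves only $n^{o(1)}$ records' worth of queries.

### 3.3 Normalization with a Margin

The workloads of Theorem 2 have very small margins, and we now show that they must. Rescale $X$ so that its rows have norm at most one. Dividing each row by its own norm can fail even at constant margin: take $X_1=e_1$, $X_2=(e_1+e_2)/4$ and $q=(e_1+e_2)/\sqrt2$. We instead free one random direction and use it to absorb the differences in norm.

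**FLATTEN.** Given $X$ and $\mu\in(0,2]$, set $a=\sqrt\mu/2$ and draw a uniformly random unit vector $u$. Call record $j$ *kept* if $|u\cdot X_j|\le a$. For a kept record let $Z_j=X_j-(u\cdot X_j)u$. For every other record let $Z_j=(Z_{j_1}+Z_{j_2})/2$, where $j_1\ne j_2$ are two fixed kept records. Return
$$X'_j=aZ_j+\sqrt{1-a^2\|Z_j\|^2}\;u.\tag{2}$$
Appx. B.3 covers the case of fewer than two kept records.

**Theorem 3.** *Let $d\ge3$ and $\|X_j\|\le1$ for all $j$. FLATTEN returns a normalized embedding in $O(nd)$ time. Each query that $X$ answers with margin $\mu$ is answered correctly with probability at least $1-e^{-\mu(d-2)/8}$.*

The projection changes a score by $(q\cdot u)(u\cdot X_j)$. Both factors have order $d^{-1/2}$, which is why margins of order $1/d$ suffice. Abandoning the records that are not kept removes any dependence on $n$.

For example, with $d=3072$ and $\mu=0.02$ the failure probability is below $0.05\%$. By a union bound, $N$ queries of margin $\mu>8\ln N/(d-2)$ can all be preserved at once. The next theorem shows that knowing the queries cannot improve the exponent by more than a constant factor.

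**Theorem 4.** *There are absolute constants $c,C,d_0>0$ with the following property. For all $d\ge d_0$ and $0<\mu\le c$, there are an embedding $X$ with $n\le d\,e^{C(1+\mu d)}$ rows of norm at most one, and a workload, such that $X$ answers every query with margin $\mu$ and*
$$\mathrm{OPT}_{\mathrm N}\le1-e^{-C(1+\mu d)}.$$

Thus the worst-case loss at margin $\mu\in[1/d,c]$ is $e^{-\Theta(\mu d)}$. The proof, in Appx. B.4, uses queries near the decision boundaries. They force any accurate embedding to match most rows of $X$ up to scaling, translation and a small error. No sphere passes close enough to that many rows.

**Bounded Movement.** FLATTEN may move embeddings far from $D$, whereas NUDGE-N bounds the movement. If $\|X_j-D_j\|\le\gamma<1$ for all $j$, there is a local alternative with a weaker dependence on $\mu$.

The equation $\|X_j+tu\|^2=(1+\gamma)^2$ has real roots whose product lies in $[-4\gamma,0]$. Hence it has a root with $|t_j|\le2\sqrt\gamma$. The unit vector $(X_j+t_ju)/(1+\gamma)$ lies within $4\sqrt\gamma$ of $D_j$. A query of margin $\mu$ is lost only if $|q\cdot u|\ge\mu/(4\sqrt\gamma)$, which has probability at most $2e^{-\mu^2d/(32\gamma)}$.

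## 4 Related Work

The closest work compares normalized and unnormalized embeddings experimentally. Besides Zeighami et al. (2024), Feng and Watanabe (2026) vary query and document normalization separately and find that document norms can carry useful signal. Our results bound the gap between the two classes of embeddings, independently of how they are trained.

A second line of work reduces inner product search to nearest neighbor or cosine search by appending coordinates (Bachrach et al., 2014; Shrivastava and Li, 2014; Neyshabur and Srebro, 2015). The square-root term in Eq. 2 is the lifting of Bachrach et al., applied along a direction inside $\mathbb R^d$. Theorem 2 shows that the appended coordinate can be worth a factor $n^{1-o(1)}/d$ in accuracy. Theorems 3 and 4 show when it can be omitted.

In geometric terms, an embedding partitions the queries by the normal fan of a polytope, the homogeneous form of a power diagram (Aurenhammer, 1987). A normalized embedding gives a spherical Voronoi diagram. It is classical that the second class is smaller, and exact representability is studied by Ash and Bolker (1985) and by Manecke and Sanyal (2020). We know of no earlier bound on how much of one partition the other class can recover.

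Daniely et al. (2012) make approximation comparisons of this kind between multiclass linear predictors, one-versus-all rules, trees and output codes. We borrow their simulation of a decision tree by a linear predictor. The counting step in our Lemma 2 is a three-valued form of the random-partition argument for Tuza's (1987) set-pair inequality.

Finally, Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed for retrieval when both queries and records can be placed freely. Wikum et al. (2026) freeze the records and optimize the queries, which is the reverse of our setting.

## 5 Conclusion

With frozen queries and $d\gg\log n$, normalization can reduce accuracy by a factor $n^{1-o(1)}/d$, and never by more than $n/d$. At margin $\mu$, its worst-case cost is $e^{-\Theta(\mu d)}$. These are worst-case statements about what embeddings can represent. The hard instances are synthetic, and we have not evaluated FLATTEN on benchmarks. It remains open whether the factor $n^{o(1)}$ can be removed, and what the price is when $d=O(\log n)$.

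## A Appendix Overview

Appx. B.1–B.4 prove Theorems 1–4, and Appx. B.5 proves the technical lemmas. We use two standard facts.

- **Sampling.** For a class of sets of VC dimension $v\ge1$, a sample of $O(v/\theta^2)$ independent points estimates the probability of every set within $\theta$, with probability at least $2/3$ (Talagrand, 1994). Half-spaces in $\mathbb R^d$ have VC dimension $d+1$. Intersections of at most $n$ of them have VC dimension $O(nd\log n)$ (Blumer et al., 1989).
- **The sphere.** Let $u$ be a uniformly random unit vector in $\mathbb R^m$, with $m\ge3$. The density of $u_1$ at $a$ is $\Theta(\sqrt m)(1-a^2)^{(m-3)/2}$. For $a\in[0,1]$ we have $\Pr(u_1^2+u_2^2\ge a^2)=(1-a^2)^{(m-2)/2}$. Also $\Pr(u_1\ge a)\le e^{-ma^2/2}$ (Ball, 1997).

## B Proofs

### B.1 Proof of Theorem 1

Translating all rows by one vector, or multiplying them by one positive number, preserves every ranking. So any embedding whose rows lie on a sphere can be normalized without loss. Any set of at most $d+1$ affinely independent points lies on a sphere.

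Let $X$ be optimal. Correctness is given by finitely many strict inequalities, so we may perturb $X$ until every set of at most $d+1$ rows is affinely independent. This settles the case $n\le d+1$.

Otherwise, select the $d$ records with the most correctly answered queries, and let $j_0$ be any other record. Replace every unselected row by $X_{j_0}$. Correctly answered queries of the selected records stay correct, so the accuracy is at least $(d/n)\,\mathrm{OPT}$. The $d+1$ distinct rows lie on a sphere. ∎

### B.2 Proof of Theorem 2

**Setup.** Set
$$L=\Big\lceil\sqrt{K/\log_2K}\Big\rceil,\qquad M=\lceil n^{1/L}\rceil,\qquad b=2^{\lfloor K\rfloor},\qquad s=\Big\lceil\frac{\log_2n}{\lfloor K\rfloor}\Big\rceil .$$
Then $b^s\ge n$. Since $K\le\log_2n$, we have $s\le3(\log_2n)/K$. For large $K_0$ it follows that $Lsb\le3Ld/K\le d/2$ and $L+2\le d/2$.

Define $\Gamma=2^LM^2n^{1/L}(2L)^{sL}$. Then
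$$\log_2\Gamma\le L+2+\Big(\frac3L+\frac{3L\log_2(2L)}K\Big)\log_2n=O\Big(\sqrt{\tfrac{\log_2K}{K}}\,\log_2n\Big).$$
We choose $C$ so that $4e\Gamma\le n^\delta$.

Take $n$ leaves of the complete $M$-ary tree of depth $L$, together with their ancestors. The leaves are the records. For a leaf $\ell$ and $j\in[L]$, let $v_j(\ell)$ be its ancestor at depth $j-1$. Let $i_j(\ell)\in[M]$ be the index of the child of $v_j(\ell)$ that leads to $\ell$.

Divide the $d$ coordinates into four groups:

- one coordinate $0$;
- $L$ coordinates $h_1,\dots,h_L$;
- a block $B=[L]\times[s]\times[b]$;
- the remaining *padding* coordinates, of which there is at least one.

Assign to each internal node $v$ a word $\omega(v)\in[b]^s$, with distinct words for distinct nodes of the same depth. For $v$ at depth $j-1$, put
$$S_v=\{(j,r,\omega_r(v)):r\in[s]\},\qquad\nu_v^0=e_{h_j}-\sum_{p\in S_v}e_p .$$
For a leaf put $S_\ell=\bigcup_jS_{v_j(\ell)}$, so that $|S_\ell|=sL$.

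We fix three further objects, in this order.

1. A number $\eta>0$, sufficiently small in terms of $n$ and $d$.
2. Vectors $\nu_v$ with $\|\nu_v-\nu_v^0\|\le\eta$, any $d$ of which are linearly independent. By compactness there is $\kappa\in(0,1)$ such that
$$\text{each unit vector }c\text{ has }|\nu_v\cdot c|\le\kappa\text{ for at most }d-1\text{ nodes }v.\tag{3}$$
3. A number $\varepsilon\in(0,\eta)$, sufficiently small in terms of all previous choices.

**Queries.** Let $T=8n$ and $R=n^3d^2$. A random *seed* consists of the following independent variables:

- $g_p=\sigma_pT^{m_p}$ for $p\in B$, where $\sigma_p$ is a uniform sign and $m_p$ is independent and uniform in $[R]$;
- $y_{j,r}$ and $t_j$ for $j\in[L]$ and $r\in[s]$, and $z_p$ for each padding coordinate $p$, all uniform in $[0,1]$.

For $p=(j,r,\cdot)\in B$ we write $y_p=y_{j,r}$. Define $\bar q^\ell\in\mathbb R^d$ by
$$\bar q^\ell_0=1,\qquad\bar q^\ell_{h_j}=\sum_ry_{j,r},\qquad\bar q_p^\ell=\begin{cases}y_p&p\in S_\ell,\\g_p&p\in B\setminus S_\ell,\\z_p&p\text{ padding.}\end{cases}$$
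Then $\nu^0_{v_j(\ell)}\cdot\bar q^\ell=0$ for all $j$. Obtain $q^\ell$ from $\bar q^\ell$ by changing only the coordinates $h_1,\dots,h_L$, so that
$$\nu_{v_j(\ell)}\cdot q^\ell=\varepsilon^j\big(i_j(\ell)+t_j/4\big)\qquad\text{for all }j\in[L].\tag{4}$$
This linear system has matrix $I+O(\eta)$. It therefore has a unique solution, and
$$\|q^\ell-\bar q^\ell\|=O(\eta),\tag{5}$$
with a constant depending only on $n$ and $d$.

The definition and Eq. 5 apply to every *admissible* seed, meaning one with $|g_p|\le T^R$, $|z_p|\le1$ and $y_{j,r},t_j\in[0,1]$. We rescale queries to unit length when we put them in the workload, which changes no ranking.

**An Unnormalized Solution.** For small $\lambda>0$, put
$$X^*_\ell=\sum_{j=1}^L\lambda^j\Big(2i_j(\ell)\,\varepsilon^{-j}\nu_{v_j(\ell)}-i_j(\ell)^2e_0\Big).$$
Two leaves $\ell\ne\ell'$ *split at level $J$* if $J$ is the first index with $i_J(\ell)\ne i_J(\ell')$. Their *split node* is $v_J(\ell)=v_J(\ell')$.

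In $q^\ell\cdot(X^*_\ell-X^*_{\ell'})$, the terms with $j<J$ cancel. Write $x=i_J(\ell)+t_J/4$. By Eq. 4, the term $j=J$ equals
$$\lambda^J\big[(x-i_J(\ell'))^2-(x-i_J(\ell))^2\big]\ge\lambda^J/2 .$$
The later terms are $O(\lambda^{J+1})$, uniformly over admissible seeds. We fix $\lambda$ so small that $X^*$ answers $(q^\ell,\ell)$ correctly for every leaf and every admissible seed.

**Bounding Normalized Embeddings.** Let $U$ be a set of leaves, with vectors $x_\ell\in\mathbb R^d$ for $\ell\in U$. Say that $\ell\in U$ *wins* on $q$ if $q\cdot(x_\ell-x_{\ell'})>0$ for all other $\ell'\in U$. Put
$$W=\sum_{\ell\in U}\Pr(\ell\text{ wins on }q^\ell).$$
A leaf whose vector is repeated never wins, and deleting all such leaves cannot decrease $W$. So, to bound $W$, we may assume that the $x_\ell$ are distinct.

Let $\ell,\ell'\in U$ split at level $J$. The leading $J\times J$ block of the system in Eq. 4 is invertible, so there is a unique decomposition
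$$w:=x_\ell-x_{\ell'}=u+\sum_{j\le J}\beta_j\varepsilon^{-j}\nu_{v_j(\ell)},\qquad u_{h_1}=\dots=u_{h_J}=0.\tag{6}$$
Let $\Lambda=\max\{\|u\|_\infty,|\beta_1|,\dots,|\beta_{J-1}|\}$. Call the pair *aligned* if $|\beta_J|\ge\eta\Lambda$.

**Lemma 1.** *Suppose that $P$ is positive definite and $x_\ell^\top Px_\ell$ has the same positive value for all $\ell\in U$. Then $U$ can be partitioned into at most $2^L(dM)^2$ classes containing no aligned pair. If $P=I$, then $2^LdM$ classes suffice.*

**Lemma 2.** *If $U$ can be partitioned into $\chi$ classes containing no aligned pair, then $W\le1+\chi\,n^{1/L}(2L)^{sL}$.*

The lemmas give $W\le1+d\Gamma$ when the $x_\ell$ are unit vectors. Now let $x_\ell=A^\top X_\ell$, with $X$ normalized and $A$ invertible. Taking $P=(A^\top A)^{-1}$ gives $W\le1+d^2\Gamma$.

**A Finite Workload.** Let $N_0=O(n^3d\log n)$ be a large enough multiple of $n$. By the sampling fact, each leaf $\ell$ has $N_0$ samples of $q^\ell$ that estimate within $1/n$ the probability of every intersection of at most $n$ open half-spaces. Put these samples in the workload with answer $\ell$.

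For each leaf, also add $N_0/n$ copies of a *tuning query* with answer $\ell$. This is $q^\ell$ for the admissible seed in which every variable is zero, except that $z_*=\xi_\ell\in[-1,1]$ at one fixed padding coordinate $*$. We choose the $\xi_\ell$ below. The workload is balanced and has $O(n^4d\log n)$ queries.

For any $U$ and any vectors $x_\ell$, the fraction of queries whose answer belongs to $U$ and wins is at most $(W+2)/n$. Indeed, the sampling errors and the tuning queries each contribute at most $1/n$.

Now let $U$ contain each leaf independently with probability $1/k$. For a query counted by Recall@$k$, the answer belongs to $U$ and wins with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. Hence a normalized embedding has Recall@$k$ at most
$$ek(3+d\Gamma)/n\le kd/n^{1-\delta}.$$
With an invertible adaptor, the same bound holds with $d^2$ in place of $d$. A singular adaptor can be perturbed to an invertible one while preserving finitely many strict inequalities, so the bound holds for it too. This proves parts 2 and 3, for every choice of the $\xi_\ell$.

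**NUDGE-M.** The sum $G_\ell$ of the unit queries with answer $\ell$ depends continuously on $\xi_\ell$. It is nonzero because its coordinate $0$ is positive.

Before rescaling, each sampled query has norm at least $T$, and each tuning query has norm at most $2$ by Eq. 5. The sampled queries therefore contribute between $0$ and $N_0/(8n)$ to $G_\ell\cdot e_*$. At $\xi_\ell=\pm1$, the tuning queries contribute at least $N_0/(2n)$ in absolute value, with the sign of $\xi_\ell$. So $G_\ell\cdot e_*$ has opposite signs at $\xi_\ell=1$ and $\xi_\ell=-1$.

For $\alpha\ge0$ define
$$D_\ell=\sqrt{1-\gamma^2}\,e_*+\alpha X^*_\ell-\gamma\,G_\ell/\|G_\ell\| .$$
At $\alpha=0$ we have $\|D_\ell\|^2-1=-2\gamma\sqrt{1-\gamma^2}\,(G_\ell\cdot e_*)/\|G_\ell\|$, which has opposite signs at $\xi_\ell=\pm1$. Fix $\alpha>0$ so small that these signs persist for every $\ell$. The intermediate value theorem gives $\xi_\ell$ with $\|D_\ell\|=1$.

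Eq. 1 now returns $\sqrt{1-\gamma^2}\,e_*+\alpha X^*_\ell$, which ranks the records exactly as $X^*$ does. This proves part 1. ∎

### B.3 Proof of Theorem 3

We first complete the algorithm. If no record is kept, return any normalized embedding. If only record $i$ is kept, pick $j\ne i$ and let $f$ be the unit vector in the direction of $X_i-X_j$, or any unit vector if $X_i=X_j$. Return $f$ for record $i$ and $-f$ for all others. In the remaining case, Eq. 2 gives unit vectors because $Z_j\perp u$ and $\|Z_j\|\le1$. The running time is $O(nd)$.

Suppose that $X$ answers $(q,y)$ with margin $\mu=4a^2$. Fix a two-dimensional subspace containing $q$ and $X_y$. The projection of $u$ onto it has length less than $a$ with probability
$$1-(1-a^2)^{(d-2)/2}\ge1-e^{-\mu(d-2)/8}.$$
On this event $|q\cdot u|<a$ and $y$ is kept. If $y$ is the only kept record, then $q\cdot f>0$ and the query is answered correctly.

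Otherwise, every kept $j\ne y$ satisfies
$$q\cdot(Z_y-Z_j)\ge\mu-2a|q\cdot u|>2a^2 .$$
At least one of $j_1,j_2$ differs from $y$, so every record $j$ that is not kept satisfies $q\cdot(Z_y-Z_j)>a^2$. The square roots in Eq. 2 all lie in $[1-a^2,1]$. Thus, for all $j\ne y$,
$$q\cdot(X'_y-X'_j)>a\cdot a^2-|q\cdot u|\,a^2>0.\qquad∎$$

### B.4 Proof of Theorem 4

**Setup.** We use finite sets that meet every spherical cap of a given size.

**Lemma 3.** *There are absolute constants $C_1$, $d_0$ and $\tau_0\in(0,1/4]$ with the following property. Let $d\ge d_0$, $m\in\{d-2,d-1\}$, $0<\tau\le\tau_0$ and $\rho=e^{-C_1(1+\tau^2d)}$. Then there is a set $Z=-Z$ of $O(d/\rho^2)$ unit vectors in $\mathbb R^m$ such that:*

- *distinct points of $Z$ have inner product at most $1/2$;*
- *for every unit vector $p$, at least a $\rho$ fraction of $Z$ satisfies $z\cdot p\ge\tau$.*

Let $C_2\ge1$ be the absolute constant in Eq. 7 below. Put
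$$\tau=\sqrt{640\,C_2\,\mu},\qquad\phi=64\mu/\tau,\qquad\text{so that}\quad C_2\phi=\tau/10 .$$
Take $c\le1/80$ small enough that $\tau\le\tau_0$ and that $\phi$ is small enough for Eq. 7.

The rows of $X$ are $a=e_1/2$, $b=e_2/2$, and the points of a set $Z\subset\mathrm{span}(e_3,\dots,e_d)$ given by Lemma 3. We identify records with their rows. There are at most $d\,e^{O(1+\mu d)}$ of them.

**Queries.** The *test pairs* are $(a,b)$, and $(a,z)$ and $(b,z)$ for $z\in Z$. The two vectors in a test pair $(x,x')$ are orthogonal. For such a pair put
$$o=\frac{x}{\|x\|^2}+\frac{x'}{\|x'\|^2},\qquad f=\frac{x-x'}{\|x-x'\|},$$
and let $\Xi\subset f^\perp$ be a set given by Lemma 3. For each $\xi\in\Xi$, create the two queries
$$o+\xi/8+8\mu f\ \text{ with answer }x,\qquad o+\xi/8-8\mu f\ \text{ with answer }x',$$
rescaled to unit length. Repeat the queries of $(a,b)$ a total of $|Z|$ times. Each of the three types of pair then makes up a third of the workload.

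We have $o\cdot x=o\cdot x'=1$, and $o\cdot r\le1/2$ for every other row $r$. Before rescaling, the answer beats its partner by $8\mu\|x-x'\|\ge4\mu$. It beats every other row by at least $\frac12-2(\frac18+8\mu)\ge4\mu$. The queries have norm at most $4$ before rescaling, so $X$ answers all of them with margin $\mu$.

**Accurate Embeddings Preserve Directions.** Suppose that a normalized $X'$ errs on less than a $\rho^2/24$ fraction of the workload. Call a test pair *good* if $X'$ errs on less than a $\rho/2$ fraction of its queries.

The error within each type is less than $\rho^2/8$. So $(a,b)$ is good. By Markov's inequality, less than a $\rho/4$ fraction of the pairs $(a,z)$ are not good, and likewise for the pairs $(b,z)$. Call $z$ *usable* if all four pairs $(a,\pm z)$ and $(b,\pm z)$ are good. Then less than a $\rho$ fraction of $Z$ is unusable.

For a good pair write $w=X'_x-X'_{x'}=\alpha f+w^\perp$, with $w^\perp\perp f$. For all but less than a $\rho$ fraction of $\xi\in\Xi$, both queries are answered correctly, which gives
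$$|w\cdot o+w^\perp\cdot\xi/8|<8\mu\alpha .$$
In particular $\alpha>0$. By Lemma 3, one such $\xi$ has $w^\perp\cdot\xi\ge\tau\|w^\perp\|$, and one has $w^\perp\cdot\xi\le-\tau\|w^\perp\|$. Subtracting gives $\|w^\perp\|<64\mu\alpha/\tau=\phi\alpha$. So the angle between $w$ and $x-x'$ is at most $\phi$.

For each record $r$ put $\tilde r=a+\lambda(X'_r-X'_a)$, where $\lambda>0$ is chosen so that $\|\tilde b-a\|=\|b-a\|$. Then $\tilde a=a$ and $\|\tilde b-b\|\le\phi$. If $(a,z)$ and $(b,z)$ are good, then
$$\tilde z=a+t(z-a+\zeta)=\tilde b+t'(z-b+\zeta')$$
for some $t,t'>0$ and $\|\zeta\|,\|\zeta'\|\le2\phi$. Rearranging,
$$(t-1)(z-a+\zeta)-(t'-1)(z-b+\zeta')=\tilde b-b+\zeta'-\zeta .$$
The vectors $z-a$ and $z-b$ have the fixed invertible Gram matrix with diagonal entries $5/4$ and off-diagonal entries $1$. So $t,t'=1+O(\phi)$ once $\phi$ is below an absolute constant. Hence
$$\|\tilde z-z\|\le C_2\phi=\tau/10\tag{7}$$
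for an absolute constant $C_2$.

**No Sphere Fits.** The points $\tilde r$ lie on a sphere, with some center $p$. By Lemma 3 there is a usable $z$ with $z\cdot p\ge\tau\|p\|$. By Eq. 7, the distances from $p$ to $a$, $z$ and $-z$ differ pairwise by at most $\tau/5$. Therefore
$$\frac\tau5\ge\|z+p\|-\|z-p\|=\frac{4\,z\cdot p}{\|z+p\|+\|z-p\|}\ge\frac{2\tau\|p\|}{1+\|p\|},$$
so $\|p\|\le1/9$. But then $\|z-p\|-\|a-p\|\ge\frac12-\frac29>\frac\tau5$, a contradiction.

Every normalized embedding thus errs on at least a $\rho^2/24=e^{-O(1+\mu d)}$ fraction of the workload. ∎

### B.5 Proof of Technical Lemmas

#### B.5.1 Proof of Lemma 1

In this proof, implied constants may depend on $n$, $d$, $\eta$, the $\nu_v$ and $\kappa$. They do not depend on $\varepsilon$, $U$, $P$ or the $x_\ell$.

**Coloring a Tree.** Suppose that at most $d-1$ internal nodes are marked. Color each leaf by the last edge on its path from the root that leaves a marked node, using one extra color if there is no such edge. This takes at most $(d-1)M+1\le dM$ colors. Two leaves with a marked split node get different colors, because their edges lie in different branches below that node.

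**Geometry of an Aligned Pair.** Scale $P$ to have largest eigenvalue $1$. Call $v$ *exceptional* if $\nu_v^\top P\nu_v\le\kappa^2$. Eq. 3, applied to a top eigenvector of $P$, shows that at most $d-1$ nodes are exceptional. If $P=I$ there are none, since $\|\nu_v\|\ge1$.

Let $c_\ell=Px_\ell\ne0$ and $\hat c_\ell=c_\ell/\|c_\ell\|$. The *pattern* of $\ell$ records, for each $j\in[L]$, whether $\nu_{v_j(\ell)}\cdot c_\ell\ge0$. There are at most $2^L$ patterns.

Let $\ell,\ell'$ be an aligned pair with the same pattern and a non-exceptional split node $v$. We claim that
$$\|\hat c_\ell-\hat c_{\ell'}\|=O(\varepsilon)\qquad\text{and}\qquad|\nu_v\cdot\hat c_\ell|=O(\varepsilon).\tag{8}$$

In Eq. 6 we have $\beta_J\ne0$, since $w\ne0$. Put $\alpha=\beta_J\varepsilon^{-J}$, and swap the two leaves if necessary so that $\alpha>0$. Alignment bounds $\|u\|_\infty$, and each $|\beta_j|\varepsilon^{-j}$ with $j<J$, by $\alpha\varepsilon/\eta$. Hence $w=\alpha\tilde\nu$ with $\tilde\nu=\nu_v+O(\varepsilon)$.

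The hypothesis of the lemma gives $w\cdot(c_\ell+c_{\ell'})=0$. Also $c_\ell-c_{\ell'}=Pw$. So, for small $\varepsilon$,
$$\theta:=\tilde\nu\cdot c_\ell=-\tilde\nu\cdot c_{\ell'}=\tfrac\alpha2\,\tilde\nu^\top P\tilde\nu\ge\alpha\kappa^2/4 .$$
Let $r=\max\{\|c_\ell\|,\|c_{\ell'}\|\}$. Then
$$\nu_v\cdot c_\ell=\theta+O(\varepsilon r),\qquad\nu_v\cdot c_{\ell'}=-\theta+O(\varepsilon r).$$
These numbers are both nonnegative or both negative, so $\theta=O(\varepsilon r)$. Consequently $\|c_\ell-c_{\ell'}\|\le\|w\|=O(\alpha)=O(\varepsilon r)$. Both norms are then at least $r/2$, and Eq. 8 follows.

**The Partition.** Form a graph on $U$ whose edges are the aligned pairs with equal patterns and non-exceptional split nodes. Fix a connected component and a leaf $\ell_0$ in it. Paths have length less than $n$. By Eq. 8, every split node $v$ of an edge in the component therefore satisfies $|\nu_v\cdot\hat c_{\ell_0}|=O(\varepsilon)$, which is at most $\kappa$ for small $\varepsilon$. By Eq. 3 there are at most $d-1$ such nodes.

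Give each leaf three labels:

1. its pattern;
2. its color when the exceptional nodes are marked;
3. its color, renumbered within $[dM]$, when the split nodes of the edges of its own component are marked.

An aligned pair with equal patterns differs in the second label if its split node is exceptional, and in the third otherwise. There are at most $2^L(dM)^2$ triples of labels. When $P=I$ the second label is constant. ∎

#### B.5.2 Proof of Lemma 2

**Expanding a Comparison.** Fix a pair $\ell,\ell'$ that is not aligned and splits at level $J$. Multiply Eq. 6 by a positive number so that $\Lambda=1$. Then $|\beta_J|<\eta$. Define
$$\psi=u_0+\sum_{p\text{ padding}}u_pz_p+\sum_{p\in S_\ell\cap S_{\ell'}}u_py_p+\sum_{j>J}u_{h_j}\sum_ry_{j,r}+\sum_{j<J}\beta_j\big(i_j(\ell)+t_j/4\big).$$
By Eqs. 4 and 5,
$$\begin{aligned}w\cdot q^\ell&=\psi+\sum_{p\in B\setminus S_\ell}u_pg_p+\sum_{p\in S_\ell\setminus S_{\ell'}}u_py_p+O(\eta),\\w\cdot q^{\ell'}&=\psi+\sum_{p\in B\setminus S_{\ell'}}u_pg_p+\sum_{p\in S_{\ell'}\setminus S_\ell}u_py_p+O(\eta).\end{aligned}\tag{9}$$
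The implied constants depend only on $n$ and $d$. Put $\tau=1/(20dLMR)$. We take $\eta$ small enough that both errors are at most $\tau/4$.

The *terms* of the pair are $\psi$ and the numbers $u_pg_p$ for $p\in B\setminus(S_\ell\cap S_{\ell'})$. There are at most $d$ terms. A term *leads* if its absolute value is at least $\tau$, and at least $T$ times that of every other term. Whether a term leads does not depend on the signs $\sigma$.

**Some Term Is Large.** We show that some term has absolute value at least $\tau$, except with probability at most $1/R$. This is certain if $|u_p|=1$ for some $p\in B\setminus(S_\ell\cap S_{\ell'})$. Otherwise, one of the entries of $u$ or $\beta$ appearing in $\psi$ has absolute value $1$.

View $\psi$ as an affine function of the variables $y,t,z$, of which there are at most $d$. Let $H$ be the largest absolute value of its coefficients, including the constant one. We bound each entry in terms of $H$.

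- For padding coordinates $|u_p|\le H$, and for $j<J$ we have $|\beta_j|\le4H$.
- For $j>J$, the words of $v_j(\ell)$ and $v_j(\ell')$ differ at some position $r$. The coefficient of that $y_{j,r}$ is exactly $u_{h_j}$, so $|u_{h_j}|\le H$.
- For $p=(j,r,\cdot)\in S_\ell\cap S_{\ell'}$, the coefficient of $y_p$ is $u_p+u_{h_j}$, so $|u_p|\le2H$.
- The constant coefficient gives $|u_0|\le H+4LMH$.

Hence $H\ge1/(5LM)$. If some variable has a coefficient of absolute value at least $H/(2d)$, conditioning on the other variables gives $\Pr(|\psi|<\tau)\le4d\tau/H\le1/R$. If not, the constant coefficient has absolute value $H$, and $|\psi|\ge H/2\ge\tau$ always.

**Some Term Leads.** Of any two terms, at least one has the form $u_pg_p$, with $m_p$ independent of the other term. If both are nonzero, at most two values of $m_p$ put the ratio of their absolute values in $(1/T,T)$. So the pair has no leading term with probability at most $(d^2+1)/R$.

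By a union bound, every non-aligned pair has a leading term, except with probability at most $n^2d^2/R=1/n$. The exceptional event contributes at most $1$ to $W$. From now on, fix all variables other than $\sigma$, with values outside that event.

If the leading term appears in a line of Eq. 9, it determines the sign of that line. To see this, note that $|u_py_p|\le|u_pg_p|/T$. The other summands and the error therefore total at most $d/T+1/4<1$ times the leading term in absolute value.

**Counting Within a Class.** Let $E_\ell\subseteq\{\pm1\}^B$ be the set of sign vectors for which $\ell$ wins on $q^\ell$, and let $\pi_\ell$ be its probability. Consider the leaves of one class with $E_\ell\ne\emptyset$.

Let $I_\ell$ be the set of coordinates in $B\setminus S_\ell$ that are constant on $E_\ell$. Then $\pi_\ell\le2^{-|I_\ell|}$. Define a partial assignment
$$f_\ell:S_\ell\cup I_\ell\to\{0,+1,-1\}$$
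that equals $0$ on $S_\ell$ and takes these constant values on $I_\ell$.

Any two of these assignments disagree at a coordinate where both are defined. Indeed, $w\cdot q^\ell>0$ on $E_\ell$ and $w\cdot q^{\ell'}<0$ on $E_{\ell'}$. There are three possibilities for the leading term.

- It is $\psi$. Then both lines of Eq. 9 have the sign of $\psi$ for every $\sigma$. So $E_\ell$ or $E_{\ell'}$ is empty, which we have excluded.
- It is $u_pg_p$ with $p\notin S_\ell\cup S_{\ell'}$. Then $f_\ell(p)=\operatorname{sgn}u_p=-f_{\ell'}(p)$.
- It is $u_pg_p$ with $p$ in exactly one of the two sets, say $p\in S_\ell\setminus S_{\ell'}$. Then $\sigma_p$ is constant on $E_{\ell'}$, so $f_{\ell'}(p)=\pm1$ while $f_\ell(p)=0$.

Now give each coordinate of $B$ an independent random value. The values $+1$ and $-1$ have probability $2^{-1-1/L}$ each. The value $0$ has probability $1-2^{-1/L}\ge1/(2L)$. The events that this random assignment extends $f_\ell$ are pairwise disjoint, so
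$$1\ge\sum_\ell(2L)^{-sL}\,2^{-(1+1/L)|I_\ell|}\ge(2L)^{-sL}\sum_\ell\pi_\ell^{1+1/L}.$$
By Hölder's inequality,
$$\sum_\ell\pi_\ell\le n^{1/(L+1)}\Big(\sum_\ell\pi_\ell^{1+1/L}\Big)^{L/(L+1)}\le n^{1/L}(2L)^{sL}.$$
Summing over the $\chi$ classes and averaging over the fixed variables gives $W\le1+\chi\,n^{1/L}(2L)^{sL}$. ∎
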